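\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\vw}{{\bm w}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vu}{{\bm u}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vr}{{\bm r}}
\newcommand{\vxi}{{\bm \xi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dz}[1]{\|#1\|_{\mathbb Z}}

\title{Scheduled Restart Momentum without Replacement:\\ Lost Cancellation and Resonant Restart Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduled restart SGD (SRSGD) uses Nesterov's increasing momentum and resets it every $F$ iterations. Its guarantee for smooth nonconvex problems is $O(\epsilon^{-4})$ iterations to reach gradient norm $\epsilon$. Training data are usually drawn without replacement, in epochs of $n$ steps, and this lowers the cost of plain SGD to $O(\epsilon^{-3})$. We determine how much of this gain SRSGD keeps. We consider a constant step size, smooth components with bounded variance, and $\epsilon$ below explicit thresholds that depend on $F$ and $n$. Our upper and lower bounds match up to universal constants. Under random reshuffling with $F\ge3$, the cost is of order $\min\{1,n/F\}^2\epsilon^{-4}$, so the exponent does not improve. Under a fixed data order, the answer depends on the arithmetic of $F$ and $n$. If $d=\gcd(F,n)>1$, the worst-case gradient norm stalls at order $(d/F)^2$ however small the step size is. If $d=1$, the cost of reaching an $\epsilon$-stationary restart point is of order $\epsilon^{-3}$, with a Diophantine factor that ranges from a constant to $\min\{F,n\}$. For coprime $F\ge3$ and $n$, shuffling once is therefore polynomially faster than reshuffling. Finally, an explicit rescaling of the steps between restarts restores $O(\epsilon^{-3})$ for every period and every order of the data within epochs.
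\end{abstract}

\section{Introduction}
Empirical risk minimization asks us to solve
\begin{equation}\label{eq:erm}
\min_\vw f(\vw):=\frac1n\sum_{i=1}^n f_i(\vw),
\end{equation}
where $f_i$ is the loss on one example or one mini-batch. Stochastic gradient descent (SGD) follows the gradient of one component at a time, usually with momentum. The increasing momentum of Nesterov's method \cite{nesterov} is optimal for smooth convex problems with exact gradients, but it accumulates gradient errors \cite{devolder}. Wang, Nguyen, Sun, Bertozzi, Baraniuk and Osher \cite{srsgd} proposed to reset it every $F$ iterations. They call the method scheduled restart SGD (SRSGD), and they report better accuracy than constant momentum on CIFAR and ImageNet.

Their Theorem~2 bounds the smallest expected squared gradient norm in $K$ iterations with step size $s$ by
\begin{equation}\label{eq:source}
O\Big(s+\frac1{sK}\Big).
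\end{equation}
This gives gradient norm $\epsilon$ after $O(\epsilon^{-4})$ iterations. The proof uses unbiased mini-batch gradients and assumes that the expected loss fails to decrease only finitely often. The optimal restart schedule and its rate are left open there.

Networks, however, are normally trained in epochs that visit each example once. The sampling errors of an epoch then cancel to first order. For plain SGD this replaces the term $s$ in \eqref{eq:source} by $s^2$ and improves the cost to $O(\epsilon^{-3})$ \cite{mishchenko,nguyen}. Constant momentum keeps this gain \cite{qiu}. Epochs also give SRSGD two periods, $F$ and $n$, which may interact. We therefore ask:

\emph{How far can the guarantee of SRSGD be improved when the data are sampled without replacement, and how does the answer depend on the restart period?}

\paragraph{Contributions.}
We give upper and lower bounds for a constant step size that match in every parameter once $\epsilon$ is below explicit thresholds. The components are $L$-smooth, their gradients have variance at most $\sigma^2$, and the initial gap is at most $\Delta$. We do not impose the monotonicity assumption of \cite{srsgd}. Put
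\begin{equation}\label{eq:defs}
p=\min\{F,n\},\qquad q=\max\{F,n\},\qquad \rho=\frac pF=\min\Big\{1,\frac nF\Big\}.
\end{equation}
\begin{itemize}
\item \emph{Restarting destroys the gain of random reshuffling.} For $F\ge3$, the rate \eqref{eq:source} is exact and the cost is $\Theta(L\Delta\rho^2\sigma^2\epsilon^{-4})$. On a strongly convex quadratic, an $\Omega(1/K)$ error persists for every predetermined schedule of periods in $[3,F]$ and of step sizes that change only at restarts.
\item \emph{A fixed order resonates with the restarts.} If $F$ and $n$ are coprime, the cost of reaching an $\epsilon$-stationary restart point is $\Theta(L\Delta\, n\rho D\sigma\epsilon^{-3})$, where
\begin{equation}\label{eq:D}
D=D(F,n):=\max\Big\{1,\ \max_{1\le a\le p/2}\frac{1}{a^2\,\dz{aq/p}}\Big\}
\end{equation}
and $\dz{\cdot}$ is the distance to the nearest integer. Changing $F$ by one can change $D$ by an unbounded factor.
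\item \emph{A common divisor prevents convergence.} If $d=\gcd(F,n)>1$ and the order is fixed, the best guaranteed gradient norm over all step sizes and running times is $\Theta(\sigma d^2/F^2)$, provided that $L\Delta\ge\sigma^2d^4/F^2$.
\item \emph{Both defects can be removed.} Dividing the step size by an explicit cubic polynomial in the time since the last restart gives $O(L\Delta q\sigma\epsilon^{-3})$ for all $F$ and $n$.
\end{itemize}
To our knowledge, these are the first bounds for SRSGD without replacement. They concern the training objective and make no claim about test accuracy.

\paragraph{Organization.}
Section~\ref{sec:review} reviews the method and computes the weight it gives to each gradient. Section~\ref{sec:main} states the results. Section~\ref{sec:periods} examines the factor $D$, including its value for the periods used in \cite{srsgd}. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes. The appendices prove all the theorems.

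\paragraph{Notation.}
Bold letters are vectors and $\|\cdot\|$ is the Euclidean norm. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. The letter $c$ denotes a sufficiently small positive universal constant. No hidden constant depends on $F$, $n$ or the dimension. Throughout, $n\ge2$.

\section{Review: Scheduled Restart and Data Order}\label{sec:review}
\subsection{Scheduled Restart SGD}
Starting from $\vv^1=\vw^1$, SRSGD performs the following update for $k\ge1$:
\begin{equation}\label{eq:srsgd}
\vv^{k+1}=\vw^k-s\nabla f_{i_k}(\vw^k),\qquad
\vw^{k+1}=\vv^{k+1}+\frac{k\bmod F}{(k\bmod F)+3}\,(\vv^{k+1}-\vv^k).
\end{equation}
Steps $tF+1,\dots,tF+F$ form \emph{cycle} $t$. It starts with zero momentum at the \emph{restart point} $\vx^t:=\vw^{tF+1}$. The period $F$ is called the restart frequency in \cite{srsgd}, and $F=1$ is plain SGD.

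\subsection{Sampling without Replacement}
Each run of steps $rn+1,\dots,rn+n$ is an \emph{epoch}. Under \emph{random reshuffling}, the indices $i_k$ of each epoch form an independent uniform permutation of $\{1,\dots,n\}$. Under a \emph{fixed order}, $i_k\equiv k\pmod n$.

Let $\cF$ be the class of problems \eqref{eq:erm}, in any dimension and with a starting point $\vw^1$, such that every $\nabla f_i$ is $L$-Lipschitz and
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(\vw)-\nabla f(\vw)\|^2\le\sigma^2\ \ \text{for all }\vw,\qquad f(\vw^1)-\inf f\le\Delta .
\]
We measure the error as in \cite{srsgd}, in the worst case over this class:
\[
\cE:=\sup_{\cF}\ \min_{1\le k\le K}\EE\|\nabla f(\vw^k)\|^2 .
\]
Let $\cE^\circ\ge\cE$ be the same quantity with the minimum restricted to restart points. Let $K_\epsilon$ be the least $K$ for which some $s\in(0,1/L]$ gives $\cE\le\epsilon^2$. Define $K_\epsilon^\circ$ in the same way from $\cE^\circ$.

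\subsection{The Weight of a Gradient}
If $\vg_1,\dots,\vg_F$ are the gradients used in cycle $t$, then Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:W}
\vx^{t+1}=\vx^t-s\sum_{j=1}^FW_j\vg_j,\qquad W_j=\frac{j+2}{2}\Big(1-\frac{j(j+1)}{(F+1)(F+2)}\Big).
\end{equation}
The weights sum to $\Gamma:=F(F+7)/8$. The effective step per iteration is thus of order
\[
\eta:=sF .
\]
With constant momentum $\beta$, every gradient eventually receives the same weight $1/(1-\beta)$, and this is why the errors of an epoch cancel. The weights \eqref{eq:W} instead rise from about $3/2$ to order $F$ and then fall to $1$. For large $F$, the profile $W_j/F$ approaches $x(1-x^2)/2$ with $x=j/F$, which has mean $1/8$ and mean square $2/105$. If an epoch consists of many whole cycles, reshuffling therefore leaves about $23/128$ of the variance that independent sampling would produce in that epoch.

\subsection{Case Study -- Two Quadratics}
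Take $n=F=2$, $f_1(w)=(w-1)^2/2$ and $f_2(w)=(w+1)^2/2$, in a fixed order. The weights are $5/4$ and $1$. For $0<s\le1$, the restart points converge to $(1-5s)/(9-5s)$. As $s\to0$ this tends to $1/9$, whereas $f$ is minimized at $0$.

\section{SRSGD without Replacement}\label{sec:main}
\subsection{Random Reshuffling}
\begin{theorem}\label{thm:rr}
Consider SRSGD under random reshuffling.
\begin{enumerate}
\item[(a)] If $\eta Lq\le c$ and $K\ge2q$, then
$\displaystyle \cE^\circ\lesssim\frac{\Delta}{\eta K}+\eta L\rho^2\sigma^2$.
\item[(b)] If $F\ge3$, then for all $s\le1/L$ and all $K\ge1$,
\[
\cE\gtrsim\min\Big\{\frac{\Delta}{\eta K}+\eta L\rho^2\sigma^2,\ \frac{\rho^2\sigma^2}{F},\ \frac{L\Delta}{F^2}\Big\}.
\]
\item[(c)] If $F\ge3$ and $\epsilon^2\le c\min\{\rho^2\sigma^2/q,\ L\Delta/F^2\}$, then
$K_\epsilon\asymp K_\epsilon^\circ\asymp L\Delta\rho^2\sigma^2\epsilon^{-4}$.
\end{enumerate}
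\end{theorem}
For comparison, plain SGD with reshuffling needs $O(L\Delta(n\epsilon^{-2}+\sqrt n\,\sigma\epsilon^{-3}))$ iterations \cite{mishchenko}. The lower bound (b) is attained on convex functions of one variable.

The experiments in \cite{srsgd} change both the period and the step size during training. The next theorem shows that such schedules do not bring the cancellation back when they change only at restarts. Averaging the restart points does not help either.

\begin{theorem}\label{thm:schedule}
Let $F\ge3$ and $0<\mu\le cL/F^2$. There is a problem in $\cF$, whose components are one-dimensional quadratics of curvature $\mu$, with the following property. Run $T\ge1$ cycles under random reshuffling, with any predetermined lengths $F_t\in[3,F]$ and step sizes $s_t\in(0,1/L]$. Let $K=\sum_tF_t$, and let $\hat x$ be any predetermined affine combination of $x^0,\dots,x^T$. Then
\[
\EE f(\hat x)-\min f\gtrsim\min\Big\{\Delta,\ \frac{\rho^2\sigma^2}{\mu K}\Big\}.
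\]
\end{theorem}
On the same problem, plain SGD with reshuffling has error $O(K^{-2})$ up to logarithmic factors, for fixed $n$ \cite{mishchenko,safran}. Theorems~\ref{thm:rr} and~\ref{thm:schedule} are proved in Appendix~\ref{app:rr}.

\begin{remark}
Suppose that $nm$ examples with gradient variance $\sigma^2$ are reshuffled and then cut into $n$ batches of size $m$. Both theorems then hold with $\sigma^2/m$ in place of $\sigma^2$. Indeed, the proofs use the sampling only through the mean and the variance formula \eqref{eq:var}, which changes in this way up to a factor of two.
\end{remark}

\subsection{Fixed Order and Resonance}
Under a fixed order, the weights have period $F$ and the sampling errors have period $n$. Their product contains the frequencies $a/F-b/n$. When one of these is close to zero, the errors add up over many cycles before they cancel. The factor $D$ in \eqref{eq:D} measures the strongest such resonance.

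\begin{theorem}\label{thm:coprime}
Consider SRSGD under a fixed order, with $\gcd(F,n)=1$.
\begin{enumerate}
\item[(a)] If $\eta LnF\le c$ and $\eta LK\ge n$, then
$\displaystyle \cE^\circ\lesssim\frac{\Delta}{\eta K}+(\eta L\sigma\, n\rho D)^2$.
\item[(b)] For all $s\le1/L$ and all $K\ge1$,
\[
\cE^\circ\gtrsim\min\Big\{\frac{\Delta}{\eta K}+(\eta L\sigma\, n\rho D)^2,\ \Big(\frac{\sigma\rho D}{F}\Big)^2,\ \frac{L\Delta}{nF^2}\Big\}.
\]
If $D$ exceeds a universal constant, the same bound holds for $\cE$.
\item[(c)] If $\epsilon^2\le c\min\{(\sigma\rho D/F)^2,\ L\Delta/(nF^2)\}$, then
$K_\epsilon^\circ\asymp L\Delta\,n\rho D\sigma\,\epsilon^{-3}$.
\end{enumerate}
\end{theorem}
For $F=1$ this is the familiar order $nL\Delta\sigma\epsilon^{-3}$ of the incremental gradient method \cite{koloskova}. The proof of (a) bounds an average over restart points for every order of the components. It therefore also applies when the data are shuffled once before training. For coprime $F\ge3$ and $n$, shuffling once costs $O(\epsilon^{-3})$, while reshuffling every epoch costs $\Omega(\epsilon^{-4})$.

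\begin{theorem}\label{thm:gcd}
Consider SRSGD under a fixed order, with $d=\gcd(F,n)>1$.
\begin{enumerate}
\item[(a)] If $\eta Ln^2F^3\le c$ and $K\ge nF$, then
$\displaystyle \cE^\circ\lesssim\frac{\Delta}{\eta K}+\sigma^2\Big(\frac dF\Big)^4$.
\item[(b)] For all $s\le1/L$ and all $K\ge1$,
$\displaystyle \cE\gtrsim\min\Big\{\sigma^2\Big(\frac dF\Big)^4,\ \frac{L\Delta}{F^2}\Big\}$.
\end{enumerate}
\end{theorem}
If $F\ge2$ divides $n$, then $d=F$, and the floor is of the order of the full sampling variance $\sigma^2$ when $L\Delta\ge\sigma^2F^2$. In particular, restarting once per epoch is among the worst choices. Theorems~\ref{thm:coprime} and~\ref{thm:gcd} are proved in Appendix~\ref{app:fixed}.

\subsection{Equalized Step Sizes}
Both the $\epsilon^{-4}$ cost and the resonances come from the unequal weights \eqref{eq:W}. They disappear if we compensate for the weights and leave the momentum unchanged.

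\begin{theorem}\label{thm:equal}
In the $j$-th step of every cycle, replace $s$ in \eqref{eq:srsgd} by $\eta/W_j$, where $\eta LnF\le c$. Let each epoch use an arbitrary permutation. For $K\ge nF$,
\[
\cE^\circ\lesssim\frac{\Delta}{\eta K}+(\eta L\sigma q)^2 .
\]
Hence $O(L\Delta q\sigma\epsilon^{-3})$ iterations suffice when $\epsilon^2\le\min\{\sigma^2/p^2,L\Delta\}$.
\end{theorem}
Appendix~\ref{app:equal} gives the proof. These step sizes vary within a cycle, so Theorem~\ref{thm:schedule} does not apply to them.

\section{Analysis of the Restart Period}\label{sec:periods}
\paragraph{Range of the resonance factor.}
Let $F$ and $n$ be coprime. Since $\dz{aq/p}\ge1/p$, we have $1\le D\le p$. The upper end is attained when $q\equiv\pm1\pmod p$. Large values are rare: for $t\ge1$, fewer than $4p/t$ residues $q\bmod p$ coprime to $p$ have $D>t$. To see this, note that for each $a$ at most $2\delta p$ residues satisfy $0<\dz{aq/p}<\delta$. Now take $\delta=1/(ta^2)$ and sum over $a$.

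\paragraph{Periods used in practice.}
The CIFAR experiments in \cite{srsgd} use $50{,}000$ images and batches of $128$. This gives $n=391=17\cdot23$ if the last, shorter batch is kept. Table~\ref{tab:periods} lists four of the periods used there, together with the neighbouring period $31$. All five have $\rho=1$, so under reshuffling their cost has the same order as the classical bound for independent sampling. Under a fixed order they would differ widely. The table only illustrates the theorems, and we do not suggest that those experiments used a fixed order.

\begin{table}[h]
\centering
\caption{Resonance of some restart periods with an epoch of $n=391$ steps.}\label{tab:periods}
\vspace{2mm}
\begin{tabular}{c|ccccc}
\toprule
$F$ & $30$ & $31$ & $40$ & $68$ & $78$\\
\midrule
$\gcd(F,n)$ & $1$ & $1$ & $1$ & $17$ & $1$\\
$D(F,n)$ & $30$ (maximal) & $31/12$ & $40/9$ & no convergence & $78$ (maximal)\\
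\bottomrule
\end{tabular}
\end{table}

\section{Additional Related Work}\label{sec:related}
Restarts are a standard way to accelerate Nesterov's method with exact gradients \cite{odonoghue,roulet}. Recent work restarts stochastic gradient methods \cite{elhishi}, shuffling SGD after several epochs \cite{liu}, and the outer momentum of two-phase training \cite{topollai}. Shuffling methods with constant momentum, or with momentum updated once per epoch, are analyzed in \cite{qiu,smg,nasg}. Our subject is a momentum coefficient that varies within the epoch.

Several ingredients are borrowed. Comparing an epoch with the gradients frozen at one point is the standard argument for shuffling methods \cite{mishchenko,nguyen}. Quadratic lower-bound instances for these methods appear in \cite{safran}. The corrector in Appendix~\ref{app:fixed} is the usual Poisson-equation device of stochastic approximation \cite{benveniste}. Unequal weights are known to shift the limit of an optimizer, as in the periodic counterexample for Adam \cite{reddi} and in federated averaging \cite{fednova}. The latter work also corrects the shift by normalization, and it is the closest precedent for Theorems~\ref{thm:gcd} and~\ref{thm:equal}. Banman et al.\ \cite{banman} study a different resonance, between periodic data and the natural frequency of constant momentum. The resonance here involves only $F$ and $n$, and it persists as $s\to0$.

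\section{Conclusions}\label{sec:conclusion}
We have determined the high-accuracy complexity of SRSGD without replacement for a constant step size and a given period. For $F\ge3$, random reshuffling cannot improve the exponent in \eqref{eq:source}. A fixed order improves it exactly when $F$ and $n$ are coprime, at a price set by how well $F/n$ is approximated by simpler fractions. Three questions remain: 1) the best rate when $F$ may grow so fast with $1/\epsilon$ that our thresholds fail, 2) a nonconvex counterpart of Theorem~\ref{thm:schedule} for varying step sizes, and 3) whether equalized steps keep the empirical advantages reported in \cite{srsgd}.

\appendix
\section{Preliminaries}\label{app:prelim}
\subsection{The Weights and Their Fourier Transform}
Put $Q_k=(k+1)(k+2)$ and $W^{(k)}_j=\frac{j+2}2\big(1-j(j+1)/Q_k\big)$, so that $W_j=W_j^{(F)}$. Define $W_{k,j}=W_j^{(k)}$ for $1\le j<k\le F$, and $W_{F+1,j}=W_j$ for $1\le j\le F$. Set $W_{k,j}=0$ otherwise.

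\begin{lemma}\label{lem:weights}
Number the steps of a cycle $1,\dots,F$. If the cycle starts at $\vx$ and uses gradients $\vg_j$, then $\vw^k=\vx-s\sum_jW_{k,j}\vg_j$ for $1\le k\le F+1$. Moreover,
\[
0\le W_{k,j}\le W_j,\quad 1\le W_j\le F\quad(1\le j\le F),\qquad \sum_{j=1}^FW_j=\Gamma\le F^2,
\]
and $|W_{k,j+1}-W_{k,j}|\le2$ for all integers $j$.
\end{lemma}
\begin{proof}
Induction in \eqref{eq:srsgd} gives
\[
\vv^{l+1}-\vv^l=-s\sum_{j\le l}\pi_{l,j}\vg_j,\qquad \pi_{l,j}=\prod_{r=j}^{l-1}\frac r{r+3}=\frac{j(j+1)(j+2)}{l(l+1)(l+2)} .
\]
A telescoping sum gives $\sum_{l=j}^k\pi_{l,j}=W_j^{(k)}$. For $2\le k\le F$, the extrapolation $\vw^k-\vv^k$ equals $-s\sum_{j<k}\pi_{k,j}\vg_j$, and for $k=F+1$ it is zero. This proves the formula for $\vw^k$.

The bounds on the weights follow from $0<\pi_{l,j}\le\pi_{j,j}=1$, and their sum follows from $\sum_{j\le l}\pi_{l,j}=(l+3)/4$. Finally, $W_1^{(k)}\le3/2$, $W_{k-1}^{(k)}\le2$, $W^{(k)}_k=1$, $W^{(k)}_{k+1}=0$, and
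\begin{equation}\label{eq:diff}
W^{(k)}_j-W^{(k)}_{j+1}=\frac{3(j+1)(j+2)}{2Q_k}-\frac12\in\Big[-\frac12,1\Big]\qquad(1\le j\le k).
\end{equation}
These facts give the bound on the increments.
\end{proof}

For a complex number $z$ with $|z|=1$, define
\[
\widehat W(z)=\sum_{j=1}^FW_jz^j,\qquad H(z)=\min\{F^2,|1-z|^{-2}\}.
\]

\begin{lemma}\label{lem:fourier}
\begin{enumerate}
\item[(a)] $\big|\sum_jW_{k,j}z^j\big|\le9H(z)$ for $1\le k\le F+1$.
\item[(b)] Let $F\ge2$ and $z=e^{2\pi\mathrm ix}$. If $|Fx-a|\le1/40$ for an integer $a$ not divisible by $F$, then $|\widehat W(z)|\ge H(z)/2$.
\item[(c)] If $\operatorname{Re}z\le-1/2$, then $|\widehat W(z)|\ge0.3\,H(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking second differences with the help of \eqref{eq:diff} gives
\begin{equation}\label{eq:S}
S(z):=\frac{(1-z)^2}{z}\,\widehat W(z)=\frac32-z+z^{F+1}-\frac3{Q_F}\sum_{j=1}^{F+1}jz^{j-1}.
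\end{equation}
(a) We have $|S|\le5$. The same bound holds with $k$ in place of $F$, and dropping the last term $z^k$ of the sum costs at most $|1-z|^2\le4$. The bound by $F^2$ follows from Lemma~\ref{lem:weights}.

(b) At $z_0=e^{2\pi\mathrm ia/F}\ne1$ we have $\sum_{j=1}^Fjz_0^{j-1}=F/(z_0-1)$, whose real part is $-F/2$. Hence
\[
\operatorname{Re}S(z_0)=\frac32-\frac{3(F/2+1)}{Q_F}=\frac{3F}{2(F+1)}\ge1 .
\]
By \eqref{eq:S}, $|S'|\le1+(F+1)+F\le3F$ on the unit circle. Therefore $|S(z)|\ge1-6\pi/40\ge1/2$.

(c) For $F=1$ we have $|\widehat W|=1\ge H$. Let $F\ge2$. We have $|3/2-z|\ge\sqrt{19}/2$ and $|1-z|\ge\sqrt3$. The last sum in \eqref{eq:S} is a sum of $F+1$ geometric sums, so its modulus is at most $2(F+1)/\sqrt3$. Thus $|S|\ge\sqrt{19}/2-1-2\sqrt3/(F+2)\ge0.3$.
\end{proof}

\subsection{Freezing the Gradients}
A \emph{block} is a run of whole cycles. Suppose that it starts at $\vx$ and ends at $\vx^+$. By Lemma~\ref{lem:weights}, each iterate of the block, including $\vx^+$, has the form
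\[
\vw^k=\vx-\sum_l\omega_{k,l}\nabla f_{i_l}(\vw^l),\qquad 0\le\omega_{k,l}\le\omega_l .
\]
Here $l$ runs over the steps of the block, and $\omega_l$ is the weight in $\vx^+$. It equals $sW_j$ if $l$ is the $j$-th step of its cycle. Put $\Lambda_k=\sum_l\omega_{k,l}$, $\Lambda=\sum_l\omega_l$ and $\vxi_l(\vy)=\nabla f_{i_l}(\vy)-\nabla f(\vy)$.

\begin{lemma}\label{lem:freeze}
Let $L\Lambda\le1/2$. For any point $\vy$, put $\vu^k=\vx-\vy-\sum_l\omega_{k,l}\vxi_l(\vy)$ and $\bar u=\Lambda^{-1}\sum_l\omega_l\|\vu^l\|$. Then
\[
\vw^k=\vy+\vu^k-\Lambda_k\nabla f(\vy)+\ve^k,\qquad \|\ve^k\|\le2L\Lambda\big(\bar u+\Lambda\|\nabla f(\vy)\|\big).
\]
\end{lemma}
\begin{proof}
Smoothness gives $\|\ve^k\|\le E:=L\sum_l\omega_l\|\vw^l-\vy\|$ for every $k$. Substituting the expansion of $\vw^l$ gives $E\le L\Lambda(\bar u+\Lambda\|\nabla f(\vy)\|+E)$. Solve for $E$.
\end{proof}

\begin{lemma}\label{lem:descent}
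Let $L\Lambda\le1$ and $\vy_{b+1}=\vy_b-\Lambda(\nabla f(\vy_b)+\vr_b)$, where $\|\vr_b\|\le\frac12\|\nabla f(\vy_b)\|+\gamma$. Then
\[
\frac1m\sum_{b=0}^{m-1}\|\nabla f(\vy_b)\|^2\le\frac{4(f(\vy_0)-\inf f)}{\Lambda m}+4\gamma^2 .
\]
\end{lemma}
\begin{proof}
Smoothness gives $f(\vy_{b+1})\le f(\vy_b)-\frac\Lambda2\|\nabla f(\vy_b)\|^2+\frac\Lambda2\|\vr_b\|^2$. Use $\|\vr_b\|^2\le\frac12\|\nabla f(\vy_b)\|^2+2\gamma^2$ and sum over $b$.
\end{proof}

\subsection{Two Families of Test Problems}
The first family is defined on $\mathbb R$ or on $\mathbb C\cong\mathbb R^2$ by
\begin{equation}\label{eq:quad}
f_i(w)=\frac\lambda2|w|^2+\langle\xi_i,w\rangle,\qquad \sum_{i=1}^n\xi_i=0,\qquad 0<\lambda\le L .
\end{equation}
Here $f(w)=\lambda|w|^2/2$ and the iteration is linear. Consider a cycle that starts at $x$ and meets the vectors $\xi_1,\dots,\xi_F$ in this order. Its iterates are
\[
w^k=P_kx-s\sum_j\widetilde W_{k,j}\xi_j\qquad(1\le k\le F+1),
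\]
with real coefficients that depend only on $\lambda s$ and $F$. Write $P=P_{F+1}$ and $\widetilde W_j=\widetilde W_{F+1,j}$.

\begin{lemma}\label{lem:quad}
Let $h:=\lambda s\Gamma\le1/4$. Then:
\begin{enumerate}
\item[(a)] $1/2\le P_k\le3/2$, and $h/2\le1-P\le3h/2$.
\item[(b)] $|(\widetilde W_j-\widetilde W_{j+1})-(W_j-W_{j+1})|\le4h$ for $1\le j<F$.
\item[(c)] For $|z|=1$, $\big|\sum_j\widetilde W_jz^j-\widehat W(z)\big|\le18hH(z)$ and $\big|\sum_j\widetilde W_{k,j}z^j\big|\le14H(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof of Lemma~\ref{lem:freeze} applies to an arbitrary sequence $\xi_j$. Use it on one cycle, with $y=0$ and with $\lambda$ in place of $L$. It gives $|w^k-u^k|\le2h\max_l|u^l|$.

For (a), take $x=1$ and $\xi=0$. Then $|P_k-1|\le2h$, and $1-P=\lambda s\sum_jW_jP_j$. For (b), take $x=0$, $\xi_j=1$, $\xi_{j+1}=-1$ and all other $\xi$ zero. Then $|u^l|\le2s$ by Lemma~\ref{lem:weights}. For (c), take $x=0$ and $\xi_j=z^j$, and use Lemma~\ref{lem:fourier}(a).
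\end{proof}

The second family has no noise and accounts for the term $\Delta/(\eta K)$.

\begin{lemma}\label{lem:slow}
For every data order, $\cE\ge\frac12\min\{\Delta/(\eta K),L\Delta\}$.
\end{lemma}
\begin{proof}
Let $\gamma^2$ be the right-hand side, with $\gamma>0$. Let every $f_i$ equal $Lw^2/2$ for $|w|\le\gamma/L$ and $\gamma|w|-\gamma^2/(2L)$ elsewhere. Start at $w^1=\Delta/\gamma$. Each gradient has weight at most $sF=\eta$. By induction, for $k\le K$ we have $w^k\ge\Delta/\gamma-\gamma\eta K\ge\Delta/(2\gamma)\ge\gamma/L$, and so $f'(w^k)=\gamma$.
\end{proof}

\section{Random Reshuffling}\label{app:rr}
Fix a point $\vy$, and let $\sigma_\vy^2$ be the variance of the component gradients at $\vy$. Each $\vxi_l(\vy)$ has mean zero. Different epochs are independent, and for $l\ne l'$ in the same epoch, $\EE\langle\vxi_l(\vy),\vxi_{l'}(\vy)\rangle=-\sigma_\vy^2/(n-1)$. Hence, for deterministic and finitely supported weights $\kappa_l$,
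\begin{equation}\label{eq:var}
\EE\Big\|\sum_l\kappa_l\vxi_l(\vy)\Big\|^2=\frac{n\,\sigma_\vy^2}{n-1}\sum_{\text{epochs }I}V_I(\kappa),\qquad V_I(\kappa):=\min_{a\in\mathbb R}\sum_{l\in I}(\kappa_l-a)^2 .
\end{equation}
If $I_1,I_2,\dots$ are disjoint subsets of $I$, then $V_I\ge\sum_rV_{I_r}$.

\subsection{Upper Bound}
\begin{proof}[Proof of Theorem~\ref{thm:rr}(a)]
Use blocks of $B=F\lceil n/F\rceil\in[q,2q)$ steps, so that $\Lambda\asymp\eta q$. Let $m=\lfloor K/B\rfloor$. Let $\vx_b$ be the start of block $b$, and let $\vy_b$ be the iterate at the start of the epoch that contains the first step of block $b$. Then $\vy_0=\vx_0$. For $b\ge1$, the point $\vy_b$ is an iterate of block $b-1$ or its end point. It is independent of the permutations of all epochs that meet block $b$.

Put $\bm\zeta^k=\sum_l\omega_{k,l}\vxi_l(\vy_b)$. Then $\EE[\bm\zeta^k\mid\vy_b]=0$. We claim that
\[
\EE\|\bm\zeta^k\|^2\le\nu^2:=Cs^2\sigma^2p^2q .
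\]
If $F\le n$, there are fewer than $2n$ nonzero weights, each at most $sF$, and \eqref{eq:var} gives the claim. If $F>n$, the block is one cycle. Its weights, extended by zero, vary by at most $2sn$ within an epoch by Lemma~\ref{lem:weights}. The epochs that meet the block contain at most $3F$ steps, so \eqref{eq:var} again gives the claim.

Write $\|\cdot\|_{L^2}$ for the root mean square, and put
\[
G_b=\|\nabla f(\vx_b)\|_{L^2},\qquad \delta_b=\|\vx_b-\vy_b\|_{L^2},\qquad R_b=\max_k\|\vw^k-\vx_b\|_{L^2},
\]
where $k$ runs over block $b$ and its end point. Apply Lemma~\ref{lem:freeze} with $\vy=\vy_b$, and replace $\nabla f(\vy_b)$ by $\nabla f(\vx_b)$ using smoothness. This gives
\[
\vw^k-\vx_b=-\bm\zeta^k-\Lambda_k\nabla f(\vx_b)+\tilde\ve^k,\qquad \|\tilde\ve^k\|_{L^2}\lesssim L\Lambda(\delta_b+\nu+\Lambda G_b).
\]
Thus $R_b\lesssim\nu+\Lambda G_b+L\Lambda\delta_b$. Since $\delta_0=0$, $\delta_{b+1}\le2R_b$ and $L\Lambda$ is small,
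\begin{equation}\label{eq:deltas}
\sum_{b<m}\delta_b^2\lesssim\sum_{b<m}(\nu^2+\Lambda^2G_b^2).
\end{equation}
Moreover,
\[
|\EE\langle\nabla f(\vx_b),\bm\zeta^k\rangle|=|\EE\langle\nabla f(\vx_b)-\nabla f(\vy_b),\bm\zeta^k\rangle|\le L\delta_b\nu .
\]
Taking $k$ to be the end point and using the smoothness of $f$, we obtain
\[
\EE f(\vx_{b+1})\le\EE f(\vx_b)-\Lambda G_b^2+CL(\Lambda^2G_b^2+\delta_b^2+\nu^2).
\]
Sum over $b<m$, use \eqref{eq:deltas}, and absorb the terms $L\Lambda^2G_b^2$. The result is
\[
\frac1m\sum_{b<m}G_b^2\lesssim\frac{\Delta}{\Lambda m}+\frac{L\nu^2}{\Lambda}\asymp\frac{\Delta}{\eta K}+\eta L\rho^2\sigma^2 .\qedhere
\]
\end{proof}

\subsection{Lower Bounds}
\begin{lemma}\label{lem:imbalance}
Consider \eqref{eq:quad} with $F\ge3$ and $h\le1/400$. Wherever a cycle lies, the intervals $I$ into which the epochs cut it satisfy $\sum_IV_I(\widetilde W)\gtrsim\rho^2F^3$.
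\end{lemma}
\begin{proof}
Recall that $\rho^2F^3=p^2F$. First let $F\in\{3,4,5\}$. By \eqref{eq:diff}, the last two differences of $W$ have modulus at least $1/20$. By Lemma~\ref{lem:quad}(b), those of $\widetilde W$ have modulus at least $1/25$. Since $n\ge2$, one of these two pairs of steps lies in a single epoch. This proves the claim.

Now let $F\ge6$ and $J=\{j\le F:\ j+1\ge0.7(F+1)\}$. Then $|J|\ge\max\{3,0.3F\}$. By \eqref{eq:diff} and Lemma~\ref{lem:quad}(b), $\widetilde W$ decreases by at least $1/5$ per step on $J$. A subinterval of $J$ of length $\ell\ge2$ therefore has
\[
V\ge\frac1{25}\cdot\frac{\ell^3-\ell}{12}\ge\frac{\ell^3}{400}.
\]
If $|J|\le2n$, then $J$ meets at most three epochs, and one piece has length at least $\max\{2,|J|/3\}$. It contributes $\gtrsim F^3$. If $|J|>2n$, then $J$ contains at least $|J|/(3n)$ whole epochs. Together they contribute $\gtrsim n^2F$.
\end{proof}

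In the next two proofs we use \eqref{eq:quad} on $\mathbb R$, with $\frac1n\sum_i\xi_i^2=\sigma^2$.

\begin{proof}[Proof of Theorem~\ref{thm:rr}(b) and (c)]
Take $\lambda=\min\{L,1/(400sF^2)\}$, so that $h\le1/400$ and $\lambda\ge L/(400F^2)$. Let $V\asymp\rho^2F^3$ be the lower bound from Lemma~\ref{lem:imbalance}. Define
\[
a_0=(x^0)^2,\qquad a_{t+1}=P^2a_t+s^2\sigma^2V .
\]
The $k$-th iterate of cycle $t$ has mean $P_kP^tx^0$. It depends on the noise of each earlier cycle $\tau$ through the weights $-sP_kP^{t-1-\tau}\widetilde W_j$. Apply \eqref{eq:var}, split each epoch into its intersections with the cycles, and discard the pieces that belong to cycle $t$ or later. This shows that the second moment of the iterate is at least $P_k^2a_t\ge a_t/4$.

Choose $a_0=\min\{s^2\sigma^2V/(3h),\ 2\Delta/\lambda\}$. The problem then lies in $\cF$. Since $P^2\ge1-3h$, induction gives $a_t\ge a_0$ for all $t$. Hence every iterate satisfies
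\[
\EE|f'(w^k)|^2\ge\frac{\lambda^2a_0}4\gtrsim\min\Big\{\eta L\rho^2\sigma^2,\ \frac{\rho^2\sigma^2}F,\ \frac{L\Delta}{F^2}\Big\}.
\]
Together with Lemma~\ref{lem:slow}, this proves (b).

For (c), suppose that $\cE\le\epsilon^2$. By (b), both $\Delta/(\eta K)$ and $\eta L\rho^2\sigma^2$ are $\lesssim\epsilon^2$. Multiplying these two bounds gives the lower bound on $K$. For the upper bound, apply (a) with $\eta=c\epsilon^2/(L\rho^2\sigma^2)$ and $K=\lceil C\Delta/(\eta\epsilon^2)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Take $\lambda=\mu\le L/(400F^2)$ and $x^0=\sqrt{2\Delta/\mu}$. Lemmas~\ref{lem:quad} and~\ref{lem:imbalance} apply to every cycle. Let $P^{(t)}$ be the factor $P$ of cycle $t$. Write $\hat x=\sum_\tau\gamma_\tau x^\tau$ with $\sum_\tau\gamma_\tau=1$, and put
\[
A=\sum_\tau\gamma_\tau\prod_{r<\tau}P^{(r)},\qquad A_t=\sum_{\tau>t}\gamma_\tau\prod_{t<r<\tau}P^{(r)} .
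\]
Then $\EE\hat x=Ax^0$, and the noise of cycle $t$ enters $\hat x$ with weights $-s_tA_t\widetilde W_j$. Since $\min\{1,n/F_t\}\ge\rho$, formula \eqref{eq:var} and Lemma~\ref{lem:imbalance} give
\[
\operatorname{Var}\hat x\gtrsim\rho^2\sigma^2\sum_ts_t^2A_t^2F_t^3 .
\]
Telescoping gives $1-A=\sum_t(1-P^{(t)})A_t$, and $0\le1-P^{(t)}\le\frac32\mu s_tF_t^2$. By the Cauchy--Schwarz inequality,
\[
(1-A)^2\le\frac94\,\mu^2K\sum_ts_t^2A_t^2F_t^3 .
\]
Therefore $\EE f(\hat x)\gtrsim A^2\Delta+(1-A)^2\rho^2\sigma^2/(\mu K)$. At least one of $A^2$ and $(1-A)^2$ is at least $1/4$.
\end{proof}

\section{Fixed Order}\label{app:fixed}
Let $Z$ be the set of $n$-th roots of unity other than $1$. The errors $\vxi_l(\vy)$ are $n$-periodic in $l$ and have mean zero. Hence
\begin{equation}\label{eq:dft}
\vxi_l(\vy)=\sum_{z\in Z}\hat\vxi_z(\vy)\,z^l,\qquad \sum_{z\in Z}\|\hat\vxi_z(\vy)\|^2\le\sigma^2 .
\end{equation}
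The upper bounds below use blocks of $n$ cycles, that is, $F$ epochs. For these blocks $\Lambda=sn\Gamma\asymp\eta nF$, and we put $m=\lfloor K/(nF)\rfloor$.

\subsection{Small Divisors}
\begin{lemma}\label{lem:divisors}
Let $\gcd(F,n)=1$ and $M=\max_{z\in Z}H(z)/|1-z^F|$. Then $M\lesssim npD$. Moreover, some $z\in Z$ satisfies
\[
|\widehat W(z)|\gtrsim H(z),\qquad \frac{H(z)}{|1-z^F|}\gtrsim npD,\qquad |1-z^F|\lesssim\frac1D .
\]
\end{lemma}
\begin{proof}
By conjugation it suffices to consider $z=e^{2\pi\mathrm ib/n}$ with $1\le b\le n/2$. Since $4\dz x\le|1-e^{2\pi\mathrm ix}|\le2\pi\dz x$,
\[
\frac{H(z)}{|1-z^F|}\asymp\phi(b):=\frac{\min\{F,n/b\}^2}{\dz{bF/n}} .
\]

\emph{Upper bound.} If $F>n$, then $\max_b\phi(b)=n^2D$ by the definition of $D$. If $F<n$, let $a\le F/2$ be the integer nearest to $bF/n$, with ties rounded down. If $a=0$, then $\phi(b)\le nF$. Otherwise $b\ge an/(2F)$ and
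\[
\dz{bF/n}=\frac Fn\Big|b-\frac{an}F\Big|\ge\frac Fn\dz{an/F}.
\]
Hence $\phi(b)\le4nF/(a^2\dz{an/F})\le4nFD$.

\emph{Lower bound for $p\ge80$.} Call $a\le p/2$ good if $\dz{aq/p}\le1/40$. By Dirichlet's approximation theorem some $a\le40$ is good, and its term in \eqref{eq:D} is at least $1/40$. Every term whose index is not good is below $40$. So some good $a$ has
\[
\frac1{a^2\dz{aq/p}}\ge\frac D{1600}.
\]
If $F>n$, take $b=a$. Then $\phi(b)\gtrsim n^2D$, and $bF/n\in(1,F/2]$ is within $1/40$ of an integer in $[1,F-1]$. If $F<n$, let $b$ be the integer nearest to $an/F$. Then $1\le b\le\min\{n/2,2an/F\}$ and $|bF/n-a|=\frac Fn\dz{an/F}\le1/40$. Hence $\phi(b)\ge nF/(4a^2\dz{an/F})\gtrsim nFD$.

In both cases Lemma~\ref{lem:fourier}(b) applies, and $\dz{bF/n}\le\dz{aq/p}\le1600/D$.

\emph{Lower bound for $p<80$.} Now $D<80$. So the third requirement is automatic, and $npD\asymp n$. If $n\ge6F$, take $b=1$. Then $\phi(1)=nF$. Also $\operatorname{Re}z^j\ge1/2$ for $1\le j\le F$, so $|\widehat W(z)|\ge\Gamma/2\ge H(z)/16$. If $n<6F$, then $n<480$. Take $b=\lfloor n/2\rfloor$. Then $\phi(b)\ge1\gtrsim n$, and Lemma~\ref{lem:fourier}(c) applies.
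\end{proof}

In particular, $sM\asymp\eta n\rho D$.

\subsection{Coprime Periods}
\begin{proof}[Proof of Theorem~\ref{thm:coprime}(a)]
The hypotheses imply $m\ge1$. Define the corrector
\[
U_\tau(\vy)=\sum_{z\in Z}\hat\vxi_z(\vy)\,\frac{\widehat W(z)}{z^F-1}\,z^{\tau F}.
\]
It satisfies
\[
U_{\tau+1}-U_\tau=\sum_{j=1}^FW_j\vxi_{\tau F+j},\qquad U_n=U_0,\qquad \sum_{\tau=0}^{n-1}U_\tau=0 .
\]
Thus $sU_0=-\frac1n\sum_{\tau<n}s(U_\tau-U_0)$ is real. It is also $2L\Lambda$-Lipschitz, because every $\vxi_l$ is $2L$-Lipschitz. For the start $\vx_b$ of block $b$, let $\vy_b$ be the unique solution of
\[
\vy_b=\vx_b+sU_0(\vy_b),
\]
which exists by the contraction principle.

Apply Lemma~\ref{lem:freeze} with $\vy=\vy_b$. At step $k$ of cycle $\tau$ of the block,
\[
\vu^{\tau F+k}=-s\sum_{z\in Z}\hat\vxi_z(\vy_b)\,z^{\tau F}\Big[\frac{\widehat W(z)}{z^F-1}+\sum_jW_{k,j}z^j\Big].
\]
By Lemma~\ref{lem:fourier}(a) and $|1-z^F|\le2$, the bracket has modulus at most $27M$. The numbers $z^F$ for $z\in Z$ are distinct $n$-th roots of unity. Parseval's identity and \eqref{eq:dft} therefore give, for each $1\le k\le F$,
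\begin{equation}\label{eq:parseval}
\frac1n\sum_{\tau=0}^{n-1}\|\vu^{\tau F+k}\|^2\le(27sM\sigma)^2 .
\end{equation}
The weights $\omega_l$ depend only on $k$, so $\bar u\le27sM\sigma$.

At the end point, $\vu=\vx_b-\vy_b$ because $U_n=U_0$. Hence
\[
\vx_{b+1}=\vx_b-\Lambda\nabla f(\vy_b)+\ve,\qquad \|\ve\|\lesssim L\Lambda\big(sM\sigma+\Lambda\|\nabla f(\vy_b)\|\big).
\]
The Lipschitz bound on $sU_0$ gives
\[
\|(\vy_{b+1}-\vy_b)-(\vx_{b+1}-\vx_b)\|\le4L\Lambda\|\vx_{b+1}-\vx_b\| .
\]
So Lemma~\ref{lem:descent} applies to $(\vy_b)$ with $\gamma\asymp LsM\sigma$.

By \eqref{eq:parseval} with $k=1$, we have $\|\vy_0-\vx_0\|^2\lesssim n(sM\sigma)^2$. Since $\|\nabla f(\vx_0)\|^2\le2L\Delta$, smoothness gives $f(\vy_0)-\inf f\lesssim\Delta+nL(sM\sigma)^2$. Using $\Lambda m\asymp\eta K\ge n/L$, we obtain
\[
\frac1m\sum_{b<m}\|\nabla f(\vy_b)\|^2\lesssim\frac\Delta{\eta K}+(LsM\sigma)^2 .
\]
Finally, by Lemma~\ref{lem:freeze} and \eqref{eq:parseval}, the $n$ restart points of block $b$ have mean squared distance $\lesssim(sM\sigma)^2+\Lambda^2\|\nabla f(\vy_b)\|^2$ from $\vy_b$. The same bound therefore holds for the average of $\|\nabla f\|^2$ over the first $mn$ restart points.
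\end{proof}

The remaining lower bounds use \eqref{eq:quad} on $\mathbb C$, with $\xi_l=\sigma'z^l$ for some $z\in Z$ and $0<\sigma'\le\sigma$. Put $\widetilde W(z)=\sum_j\widetilde W_jz^j$. The restart points satisfy
\[
x^{t+1}=Px^t-s\sigma'\widetilde W(z)z^{tF}.
\]
Since $0<P<1$, we may choose $x^0$ so that
\begin{equation}\label{eq:orbit}
x^t=-\frac{s\sigma'\widetilde W(z)}{z^F-P}\,z^{tF}\qquad\text{for all }t .
\end{equation}
All restart points then have the same modulus $r$. By Lemma~\ref{lem:quad}, every iterate satisfies
\begin{equation}\label{eq:inner}
|w^k|\ge r/2-14s\sigma'H(z).
\end{equation}
We take the largest $\sigma'\le\sigma$ for which $\lambda r^2/2\le\Delta$. The problem then lies in $\cF$, and either $\sigma'=\sigma$ or $(\lambda r)^2=2\lambda\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:coprime}(b) and (c)]
Take $z$ from Lemma~\ref{lem:divisors} and $\lambda=\min\{L,c/(snF^2)\}$, so that $h\le c/n$ and $\lambda\gtrsim L/(nF^2)$. Lemma~\ref{lem:quad} gives $|\widetilde W(z)|\gtrsim H(z)$ and $1-P\le4/n\le|1-z^F|$. By \eqref{eq:orbit},
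\[
r\gtrsim\frac{s\sigma'H(z)}{|1-z^F|}\gtrsim s\sigma'npD .
\]
The squared gradient norm at every restart point is therefore
\[
(\lambda r)^2\gtrsim\min\Big\{(\eta L\sigma n\rho D)^2,\ \Big(\frac{\sigma\rho D}F\Big)^2,\ \frac{L\Delta}{nF^2}\Big\}.
\]
We also have $r\gtrsim s\sigma'H(z)D$, because $|1-z^F|\lesssim1/D$. If $D$ is large enough, \eqref{eq:inner} thus gives $|w^k|\ge r/4$ for every $k$. Together with Lemma~\ref{lem:slow}, this proves (b).

For (c), suppose that $\cE^\circ\le\epsilon^2$. By (b), $\eta\lesssim\epsilon/(L\sigma n\rho D)$ and $K\gtrsim\Delta/(\eta\epsilon^2)$, which gives the lower bound. For the upper bound, apply (a) with $\eta=c\epsilon/(L\sigma n\rho D)$ and $K=\lceil C\Delta/(\eta\epsilon^2)\rceil$.
\end{proof}

\subsection{Periods with a Common Divisor}
\begin{proof}[Proof of Theorem~\ref{thm:gcd}]
(a) Apply Lemma~\ref{lem:freeze} to each block, with $\vy$ equal to its starting point. Since $\|\vxi_l\|\le\sqrt n\,\sigma$, we have $\bar u\le\Lambda\sqrt n\,\sigma$. For $z\in Z$, the sum $\sum_{\tau<n}z^{\tau F}$ equals $n$ if $z^d=1$ and vanishes otherwise. So at the end point, the Cauchy--Schwarz inequality and Lemma~\ref{lem:fourier}(a) give
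\[
\|\vu\|=sn\Big\|\sum_{z\in Z,\ z^d=1}\hat\vxi_z(\vy)\widehat W(z)\Big\|\lesssim sn\sigma\Big(\sum_{z\in Z,\ z^d=1}|1-z|^{-4}\Big)^{1/2}\lesssim\Lambda\sigma\frac{d^2}{F^2}.
\]
The step size condition gives $L\Lambda\sqrt n\lesssim F^{-2}$. Lemma~\ref{lem:descent} now applies to the starting points of the blocks, with $\gamma\asymp\sigma d^2/F^2$.

(b) Take $z=e^{2\pi\mathrm i/d}$ and $\lambda=\min\{L,1/(400sF^2)\}$. Then $z\in Z$, $z^F=1$, $H(z)\ge d^2/(4\pi^2)$ and $h\le1/400$. Lemmas~\ref{lem:fourier}(b) and~\ref{lem:quad} give $|\widetilde W(z)|\ge H(z)/4$ and $1-P\le3h/2$. By \eqref{eq:orbit}, $r\ge s\sigma'H(z)/(6h)$. Hence
\[
\lambda r\ge\frac{\sigma'H(z)}{6\Gamma}\gtrsim\sigma'\frac{d^2}{F^2}.
\]
By \eqref{eq:inner}, every iterate has $|w^k|\ge(1/2-84h)r\ge r/4$. Since $\lambda\ge L/(400F^2)$, the choice of $\sigma'$ gives the claim.
\end{proof}

\section{Equalized Step Sizes}\label{app:equal}
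\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Lemma~\ref{lem:weights} holds with $s\vg_j$ replaced by $(\eta/W_j)\vg_j$. Every gradient now has final weight $\omega_l=\eta$, and its intermediate weights lie in $[0,\eta]$. Use blocks of $nF$ steps, so that $\Lambda=\eta nF$. Apply Lemma~\ref{lem:freeze} with $\vy$ equal to the start of the block.

The block consists of whole epochs, so $\vu=0$ at its end point. Consider any other iterate. In the cycles already completed, whole epochs cancel, and the remaining part of an epoch contributes at most $\eta n\sigma$ to $\|\vu^k\|$. The current cycle meets at most $F/n+2$ epochs, so it contributes at most $\eta(F+2n)\sigma$. Hence $\bar u\le4\eta q\sigma$.

Lemma~\ref{lem:descent} now applies to the starting points of the blocks, with $\gamma=8\eta Lq\sigma$. It bounds the average of their squared gradient norms for every sequence of permutations, which proves the bound on $\cE^\circ$. For the last claim, take $\eta=c\epsilon/(Lq\sigma)$ and $K=\lceil C\Delta/(\eta\epsilon^2)\rceil$.
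\end{proof}

\end{document}
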